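\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mp}{M_{\rm pol}}
\newcommand{\Md}{M_{\rm dif}}

\begin{document}

\title[One-sided shape derivatives under slip]
{One-sided shape derivatives of Lagrangians for the Stokes problem with threshold slip}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The energy of a Stokes flow with perfect or threshold slip on a smooth closed wall is considered in two and three dimensions. The wall is displaced along its normal by $sh$, where $h$ is a Lipschitz function whose Hessian is a measure. Such perturbations are admissible in the Lagrangian shape calculus of Kovtunenko and Ohtsuka, who proposed to extend it to threshold slip. We show that the extension fails in this class, and we compute the error exactly. Both one-sided derivatives at $s=0$ exist. They differ from the Lagrangian formula by explicit terms which depend only on the slip velocity, the form of the viscous stress, and the part of the Hessian carried by a set of zero $H^{1/2}$-capacity. Within this class, the energy is differentiable along all $C^{1,\alpha}$ displacements, $\alpha>0$, while piecewise linear and even $C^1$ displacements can produce a kink.
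\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Our goal is to determine how far the Lagrangian formula for the shape derivative of an energy remains true when a constraint involves the normal to the moving boundary.

Kovtunenko and Ohtsuka \cite{KO} proved this formula for quadratic objectives and surjective constraint operators. They applied it to the Stokes problem with mixed Dirichlet--Neumann conditions. A notable feature of their approach is that the kinematic velocity is only Lipschitz continuous, because the divergence-free constraint is handled by its multiplier and need not be transported. As the next problem to treat in this way they named threshold slip \cite[Section~4]{KO}, where the impermeability constraint $u\cdot n=0$ is added.

In shape sensitivity analysis, a constraint on $u\cdot n$ is usually transported by multiplying $u$ by the Jacobian matrix of the deformation or its inverse. To keep the product in $H^1$, one takes velocities with two bounded derivatives. See \cite{SZ}, and \cite{BCJ,Jac} for recent results on Tresca and Signorini conditions. For threshold slip, continuous dependence on sufficiently smooth planar domains is proved in \cite{HSS}.

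Rougher perturbations are known to cause instability. Oscillating walls can turn slip into friction or adherence \cite{BFN,CFS}. The closest phenomenon to ours is Babu\v{s}ka's paradox: hinged plates on polygons need not converge to the hinged plate on the limit domain. We refer to \cite{Bab,MN}, to the recent account \cite{FL}, and to \cite{Ver} for slip flows. Its source is a curvature term in an integration by parts identity, present on smooth domains and absent on polygons \cite{Gri85,Gri92}. These results concern limits of solutions. We are not aware of an earlier formula for the first variation of the slip energy when the variation of curvature is a general measure.

We now describe the result. Let $u$ be the flow in $\Omega\subset\R^d$, $d\in\{2,3\}$, with the viscous stress $\nabla u+\gamma\nabla u^\top$, $0\le\gamma\le1$, and a constant slip threshold $g\ge0$ on a smooth closed wall $\Gamma$. The value $\gamma=0$ is used in \cite{KO}, and $\gamma=1$ gives the Cauchy stress. Let $E(s)$ be the minimal energy after $\Gamma$ is moved inwards by $sh$, where $h$ is Lipschitz. The Lagrangian method predicts
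\begin{equation}\label{LF}\tag{LF}
E(s)=E(0)+s\mathcal{L}^1+{\rm o}(s),
\end{equation}
and the number $\mathcal{L}^1$ is well defined for every such $h$. Suppose that the Hessian of $h$ is a measure. Let $\Mp$ be its {\em polar part}, that is, the part carried by a set of zero $H^{1/2}$-capacity. Define the signed measure
\begin{equation}\label{PC}\tag{PC}
\kappa=\kappa^+-\kappa^-:=\Mp(u,u).
\end{equation}
We prove that the true {\em one-sided derivative} is
\begin{equation}\label{OD}\tag{OD}
\lim_{s\to0^+}\frac{E(s)-E(0)}{s}
=\mathcal{L}^1+\frac{1+\gamma}{2}\,\kappa^+(\Gamma)+\frac{3-\gamma}{2}\,\kappa^-(\Gamma).
\end{equation}
The right derivative exceeds the left one by $2|\kappa|(\Gamma)$. Thus $\kappa=0$ is necessary and sufficient both for \eqref{LF} and for differentiability. Corners and edges belong to the polar part. The Cantor part of the Hessian may or may not belong to it, and capacity decides.

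In Section~\ref{sec2} we prove \eqref{OD} by matching lower and upper bounds. The lower bound rests on a version of the curvature identity for measures, in which exactly the polar part drops out. The upper bound uses Alberti's rank-one theorem and cut-off functions built from potentials of the Hessian. In Section~\ref{sec3} we give explicit examples. They show in particular that surjectivity in the abstract theorem of \cite{KO} cannot be weakened to dense range, even if the unperturbed problem has a smooth solution and a unique smooth multiplier.

\section{One-sided shape derivatives for the slip constraint}\label{sec2}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. The {\em slip wall} $\Gamma$ is a connected component of $\partial\Omega$ of class $C^\infty$, with outward unit normal $n$. The rest of $\partial\Omega$ is the disjoint union of a closed set $\Gamma^D$ of positive surface measure and a relatively open set $\Gamma^N$, which may be empty. We fix $f\in H^1_{\rm loc}(\R^d;\R^d)$ and constants $g\ge0$, $\gamma\in[0,1]$. Set
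\begin{gather*}
V=\{w\in H^1(\Omega;\R^d)\mid w=0\text{ on }\Gamma^D\},\qquad
V^\circ=\{w\in V\mid w=0\text{ on }\Gamma\},\\
W(F)=\tfrac12\bigl(|F|^2+\gamma\tr F^2\bigr)\ge0,\qquad
\langle Aw,w\rangle=2\int_\Omega W(\nabla w)\,dx.
\end{gather*}
The symmetric operator $A$ is coercive on $V$ by Korn's inequality. The divergence maps $V^\circ$ onto $Y$, where $Y=L^2(\Omega)$ if $\Gamma^N\ne\emptyset$, and $Y$ is the subspace of functions of zero mean otherwise, see \cite{GR}. A norm without a subscript is the $L^2$-norm.

The {\em threshold slip problem} is to minimize
\begin{equation}\label{energy}
\mathcal{E}(w;\Omega)=\int_\Omega\bigl(W(\nabla w)-f\cdot w\bigr)dx+g\int_\Gamma|w|\,dS
\end{equation}
over $K(\Omega)=\{w\in V\mid \dv w=0,\ w\cdot n=0\text{ on }\Gamma\}$. Perfect slip is the case $g=0$. We begin with a local form of Saito's regularity theorem \cite{Sai}, with a short proof that covers our setting.

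\begin{theorem}\label{theo1}
The problem has a unique solution $u$, and $u\in H^2(O;\R^d)$ in a collar $O\subset\Omega$ of $\Gamma$. There exist $p\in L^2(\Omega)$, $\lambda\in L^2(\Gamma)$ and a tangential field $\tau$ on $\Gamma$, with $|\tau|\le g$ and $\tau\cdot u=g|u|$, such that for all $w\in V$
\begin{equation}\label{opt}
\langle Au,w\rangle-\int_\Omega(f\cdot w+p\dv w)\,dx
+\int_\Gamma(\tau\cdot w-\lambda\,w\cdot n)\,dS=0.
\end{equation}
\end{theorem}

\begin{proof}
Existence and uniqueness follow from coercivity and strict convexity. Variations by divergence-free fields in $V^\circ$ give $p\in Y$ such that \eqref{opt} holds on $V^\circ$. In particular, $-\Delta u+\nabla p=f$.

Let $X$ be a smooth field tangent to $\Gamma$ and supported near $\Gamma$, with flow $\psi_t$. The Piola transform is a bijection of $K(\Omega)$. Hence $u^t=\det(\nabla\psi_t)(\nabla\psi_t)^{-1}u\circ\psi_t$ minimizes over $K(\Omega)$ a functional
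\[
\tfrac12\langle A_tw,w\rangle-\langle f_t,w\rangle+g\int_\Gamma|C_tw|\,dS,
\]
where $A_t-A$, $f_t-f$ and the matrix field $C_t-I$ are ${\rm O}(t)$ in the operator, dual and uniform norms. The function $w\mapsto|C_tw|-|w|$ on $\R^d$ has Lipschitz constant ${\rm O}(t)$. Adding the variational inequalities for $u$ and $u^t$ therefore gives $\|u^t-u\|_{H^1}\le C|t|$, so $(X\cdot\nabla)u\in H^1$.

By the momentum equation, $X\cdot\nabla p$ and its gradient are in $H^{-1}$, and Lions' lemma gives $X\cdot\nabla p\in L^2$. The normal component of $\partial_n^2u$ is in $L^2(O)$ because $\dv u=0$. The tangential and normal components of the momentum equation then control the rest of $\partial_n^2u$ and $\partial_np$. Thus $(u,p)\in H^2(O)\times H^1(O)$.

Split the traction $(\nabla u+\gamma\nabla u^\top-pI)n\in L^2(\Gamma;\R^d)$ as $\lambda n-\tau$ with $\tau$ tangential. Green's formula gives \eqref{opt}. Every tangential field $w\in H^{1/2}(\Gamma;\R^d)$ is the trace of an element of $K(\Omega)$, so $\int_\Gamma(g|w|-g|u|-\tau\cdot(w-u))\,dS\ge0$. By density this holds for all tangential $w\in L^2$, which gives the properties of $\tau$.
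\end{proof}

Since $d\le3$, the solution is continuous on $\overline O$, $\nabla u\in L^6(O)$, and $u|_\Gamma\in H^1(\Gamma)$.

\subsection{Primal-dual expansion of the energy}\label{sec2.1}

Write the points near $\Gamma$ as $x-yn(x)$ with $x\in\Gamma$. Let $\zeta(y)$ be smooth, with small support, and equal to $1$ near $y=0$. For $h\in W^{1,\infty}(\Gamma)$ we take the stationary {\em kinematic velocity}
\begin{equation}\label{vel}
\Lambda(x-yn(x))=-h(x)\zeta(y)n(x),\qquad \Lambda\in W^{1,\infty}(\R^d;\R^d).
\end{equation}
Its flow $\phi_s$ keeps $x$ fixed and moves $y$ along $\dot y=\zeta(y)$ for the time $sh(x)$. So $\phi_s$ and $\phi_s^{-1}=\phi_{-s}$ depend smoothly on $s$ in $W^{1,\infty}_{\rm loc}$, as required in \cite{KO}. The domain $\Omega_s=\phi_s(\Omega)$ has the slip wall
\[
\Gamma_s=\{x-sh(x)n(x)\mid x\in\Gamma\}.
\]
For small $|s|$, let $u_s$ be the minimizer over $K(\Omega_s)$, and let $E(s)=\mathcal{E}(u_s;\Omega_s)$.

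We pull both constraints back to $\Omega$. The divergence becomes
\[
D_sw:=\det(\nabla\phi_s)\tr\bigl(\nabla w(\nabla\phi_s)^{-1}\bigr)
=\dv w+sD^1w+{\rm O}(s^2)|\nabla w|,
\]
where $D^1w=\dv\Lambda\,\dv w-\tr(\nabla w\nabla\Lambda)$. For the impermeability, put
\begin{equation}\label{Ts}
T_s=\{w\in V\mid w\cdot n+s\nabla_\Gamma h\cdot w=0\text{ on }\Gamma\},\qquad
P_s=I-sh\zeta\,\nabla_\Gamma n.
\end{equation}
The matrix field $P_s$ is $I+{\rm O}(s)$ in $W^{1,\infty}$, and it does not change normal components. The differential of $\phi_s$ maps a tangent vector $e$ of $\Gamma$ to $P_s(e-s(\nabla_\Gamma h\cdot e)n)$. Therefore
\begin{equation}\label{adm}
w\circ\phi_s^{-1}\in K(\Omega_s)\quad\Longleftrightarrow\quad w\in P_sT_s,\quad D_sw=0.
\end{equation}
By the divergence theorem in $\Omega_s$, the operator $D_s$ maps $P_sT_s\supset V^\circ$ into $Y$. As a small perturbation of the divergence, it has a right inverse $Y\to V^\circ$ bounded uniformly in $s$.

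Differentiating the Lagrangian at the fixed multipliers $(p,\lambda)$, as in \cite{KO}, leads to
\begin{multline}\label{L1}
\mathcal{L}^1(w):=\int_\Omega\Bigl(W(\nabla w)\dv\Lambda
-(\nabla w+\gamma\nabla w^\top):(\nabla w\nabla\Lambda)-pD^1w\\
-\bigl(f\dv\Lambda+(\Lambda\cdot\nabla)f\bigr)\cdot w\Bigr)dx
+\int_\Gamma\bigl(g|w|\dv_\Gamma\Lambda-\lambda\nabla_\Gamma h\cdot w\bigr)dS.
\end{multline}
This functional is continuous on $V$. The number in \eqref{LF} is $\mathcal{L}^1=\mathcal{L}^1(u)$.

\begin{lemma}\label{lem1}
Uniformly for $w$ in a bounded subset of $V$ and satisfying \eqref{adm},
\begin{multline}\label{exp}
\mathcal{E}(w\circ\phi_s^{-1};\Omega_s)-E(0)\\
=s\mathcal{L}^1(w)+\tfrac12\langle A(w-u),w-u\rangle+\mathcal{R}(w)+{\rm o}(s),
\end{multline}
where $\mathcal{R}(w)=\int_\Gamma(g|w|-\tau\cdot w)\,dS\ge0$. If $|w-u|\le t|u|$ on $\Gamma$ for a function $t\in L^2(\Gamma)$, then $\mathcal{R}(w)\le C\|t\|^2_{L^2(\Gamma)}$.
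\end{lemma}

\begin{proof}
A change of variables shows that $\mathcal{E}(w\circ\phi_s^{-1};\Omega_s)-\mathcal{E}(w;\Omega)$ equals, up to ${\rm o}(s)$, the product of $s$ and the terms of \eqref{L1} that do not contain $p$ or $\lambda$. Testing \eqref{opt} with $w-u$ gives
\begin{multline*}
\mathcal{E}(w;\Omega)-E(0)=\tfrac12\langle A(w-u),w-u\rangle+\mathcal{R}(w)\\
+\int_\Omega p\dv w\,dx+\int_\Gamma\lambda\,w\cdot n\,dS.
\end{multline*}
By \eqref{adm}, $\dv w=-sD^1w+{\rm O}(s^2)$ and $w\cdot n=-s\nabla_\Gamma h\cdot w+{\rm O}(s^2)$ in $L^2$. This proves \eqref{exp}. For the last claim, $w=0$ wherever $u=0$. Elsewhere $\tau=gu/|u|$ and $|w|-w\cdot u/|u|\le|w-u|^2/(2|u|)$.
\end{proof}

So \eqref{LF} can hold only if $u$ is within ${\rm o}(\sqrt{|s|})$ of the admissible fields. We shall see that the distance is in general of exact order $\sqrt{|s|}$.

\subsection{The polar part of the Hessian}\label{sec2.2}

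A subset of $\R^{d-1}$ is {\em polar} if its $H^{1/2}$-capacity is zero. The notion passes to $\Gamma$ through charts. We use the following standard facts, see \cite[Chapters~2, 5, 6]{AH} and \cite[Theorem~2.2.4]{FOT}.

(C1) Sets of $\sigma$-finite Hausdorff measure $\mathcal{H}^{d-2}$ are polar. Polar sets have zero $\mathcal{H}^{d-2+\alpha}$-measure for every $\alpha>0$.

(C2) The mollifications of $a\in H^{1/2}$ converge outside a polar set, and we identify $a$ with their limit. A sequence converging in $H^{1/2}$ has a subsequence converging outside a polar set.

(C3) A finite measure splits uniquely as $M=\Md+\Mp$, where $\Md$ vanishes on polar sets and $\Mp$ is carried by a polar set. The {\em diffuse part} $\Md$ is a limit in total variation of measures belonging to $H^{-1/2}$.

We say that $h\in W^{1,\infty}(\Gamma)$ has {\em bounded Hessian} if $\nabla_\Gamma h$ has bounded variation. Its covariant Hessian $M$ is then a finite measure with values in symmetric bilinear forms. In a chart with surface element $j\,dx$ the Christoffel terms are absolutely continuous, so $\Mp=j\,(D^2h)_{\rm pol}$.

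Alberti's theorem \cite{Alb} states that the singular part of the derivative of a $BV$ map has a density of rank one with respect to its total variation. Since $\Mp$ is singular and symmetric, we can write
\begin{equation}\label{rank}
\Mp=\sigma\,\nu\otimes\nu\;m,\qquad \kappa=\Mp(u,u)=\sigma\,(u\cdot\nu)^2\,m,
\end{equation}
with $m=|\Mp|$, a Borel sign $\sigma=\pm1$, and a Borel unit tangent field $\nu$.

\subsection{Analysis in the half-space}\label{sec2.3}

Let $\R^d_+=\{(x,y)\mid x\in\R^{d-1},\,y>0\}$. The trace of a vector field is written as $(a,b)$, with horizontal part $a$ and vertical part $b$. Using the unitary Fourier transform in $x$, put
\[
[a]^2=\int|\xi|\,|\hat a|^2\,d\xi,\qquad N(a,b)=2\langle\dv a,b\rangle,
\]
where the brackets pair $H^{-1/2}$ with $H^{1/2}$. Recall that $[a]^2$ does not exceed the Dirichlet integral of any $H^1$-extension of $a$. The constants in \eqref{OD} come from the following Korn-type computation.

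\begin{lemma}\label{lem2}
(i) If $Z\in H^1(\R^d_+;\R^d)$ has the trace $(a,b)$ and $N=N(a,b)$, then
\[
2\int W(\nabla Z)\ge(1+\gamma)N^++(3-\gamma)N^--C\|\nabla Z\|\,\|\dv Z\|.
\]
(ii) Every $(a,b)\in H^{1/2}$ has a divergence-free extension $Z$ such that
\begin{gather*}
2\int W(\nabla Z)\le2[a]^2+2[b]^2-(1-\gamma)N(a,b),\\
\|\nabla Z\|^2\le3[a]^2+3[b]^2,\qquad \|Z\|_{L^2(\{y<1\})}\le C\|(a,b)\|.
\end{gather*}
\end{lemma}

\begin{proof}
Let $k=|\xi|$ and write $\hat Z=(i\alpha\,\xi/k+Z_\perp,\beta)$ with $Z_\perp\cdot\xi=0$. A prime denotes $\partial_y$, and the subscript $0$ the value at $y=0$. The transform of $\dv Z$ is $q=\beta'-k\alpha$, and $N=-2\int k\operatorname{Re}(\alpha_0\bar\beta_0)\,d\xi$. With $\omega=\alpha'-k\beta$, expanding the squares and integrating $(\alpha\bar\beta)'$ in $y$ gives
\begin{equation}\label{four}
2\int W(\nabla Z)=(1+\gamma)N+\|\omega\|^2+(1+\gamma)\|q\|^2+\|kZ_\perp\|^2+\|Z_\perp'\|^2.
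\end{equation}
We have $((\alpha+\beta)e^{-ky})'=(\omega+q)e^{-ky}$. By the Cauchy--Schwarz inequality in $y$,
\[
\|\omega+q\|^2\ge\int2k|\alpha_0+\beta_0|^2\,d\xi\ge4N^-.
\]
Together with \eqref{four} this proves (i).

For (ii), take $\beta=(\beta_0+k(\alpha_0+\beta_0)y)e^{-ky}$, $\alpha=\beta'/k$ and $Z_\perp=Z_{\perp,0}e^{-ky}$. Then $q=0$ and
\[
\|\omega\|^2=\int2k|\alpha_0+\beta_0|^2d\xi=\int2k(|\alpha_0|^2+|\beta_0|^2)\,d\xi-2N.
\]
The last two terms of \eqref{four} add up to $\int k|Z_{\perp,0}|^2d\xi$, which gives the first bound. The second is the case $\gamma=0$, since $|N|\le[a]^2+[b]^2$. The third is clear from the formulas.
\end{proof}

In the next two lemmas $h$ is a compactly supported Lipschitz function on $\R^{d-1}$ with $\theta=\nabla h\in BV$, and $M=D^2h$. In coordinates, the constraint in \eqref{Ts} will read $b=s\theta\cdot a$, and this forces $\theta\cdot a\in H^{1/2}$. Identity \eqref{gris} below is the counterpart for measures of the curvature identities in \cite{Gri85,Gri92}.

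\begin{lemma}\label{lem3}
Let $v\in H^1\cap C_c(\R^{d-1};\R^{d-1})$. Let $a_k\to v$ in $H^{1/2}$, where the $a_k$ are uniformly bounded, have compact support, and satisfy $\theta\cdot a_k\in H^{1/2}$. Then
\[
N(a_k-v,\theta\cdot a_k)\to\int\Mp(v,v).
\]
\end{lemma}

\begin{proof}
For $a\in C_c^\infty$ define $J(a)=\int\theta\cdot(a\dv a-(a\cdot\nabla)a)\,dx$. Integration by parts gives
\begin{equation}\label{smooth}
J(a)-2\int(\theta\cdot a)\dv a\,dx=\int M(a,a).
\end{equation}
We estimate $J$ by extension, as is customary for Jacobians \cite{BN}. The fields $X_{il}=\theta_i\partial_l-\theta_l\partial_i$ are divergence-free, and $J(a)=\sum_{i,l}\int a_iX_{il}a_l\,dx$. For a smooth compactly supported extension $\Phi$ of $a$ it follows that
\[
J(a)=-\sum_{i,l}\int_{\R^d_+}\bigl(\partial_y\Phi_i\,X_{il}\Phi_l-\partial_y\Phi_l\,X_{il}\Phi_i\bigr).
\]
Hence $J$ extends to a continuous quadratic form on $H^{1/2}$. By mollification, \eqref{smooth} also holds for $a=v$.

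We claim that, if $a\in H^{1/2}\cap L^\infty$ has compact support and $\theta\cdot a\in H^{1/2}$, then
\begin{equation}\label{gris}
\Pi(a):=J(a)-N(a,\theta\cdot a)=\int\Md(a,a).
\end{equation}
Let $a_\epsilon$ be the mollification of $a$. Plancherel's theorem gives $\|a_\epsilon-a\|={\rm o}(\epsilon^{1/2})$ and $\|\nabla a_\epsilon\|={\rm O}(\epsilon^{-1/2})$. So $\int\theta\cdot(a_\epsilon-a)\dv a_\epsilon\to0$, and \eqref{smooth} yields $\Pi(a)=\lim\int M(a_\epsilon,a_\epsilon)$. If $a$ vanishes near a compact set $K$, then (C2) and dominated convergence imply
\begin{equation}\label{offK}
\Bigl|\Pi(a)-\int\Md(a,a)\Bigr|\le\|a\|_\infty^2\,|\Mp|(\R^{d-1}\setminus K).
\end{equation}

Now let $a$ be general and let $K$ be compact and polar. There are Lipschitz functions $0\le\rho_j\le1$, vanishing near $K$, such that $1-\rho_j\to0$ in $H^{1/2}$ and outside a polar set. For every bounded $c\in H^{1/2}$ we have $\rho_jc\to c$ in $H^{1/2}$, by dominated convergence in the Gagliardo seminorm. Taking $c=a$ and $c=\theta\cdot a$ shows that $\Pi(\rho_ja)\to\Pi(a)$. Thus \eqref{offK} passes from $\rho_ja$ to $a$. Since $K$ can carry all but an arbitrarily small part of $|\Mp|$, this proves \eqref{gris}.

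Finally, by \eqref{gris},
\[
N(a_k-v,\theta\cdot a_k)=J(a_k)-2\int(\theta\cdot a_k)\dv v\,dx-\int\Md(a_k,a_k).
\]
By (C2) and \eqref{smooth} for $v$, this tends to $\int M(v,v)-\int\Md(v,v)$.
\end{proof}

The next lemma constructs admissible fields. It uses the truncation estimate for equations with measure data \cite{BG}. It is guided by the fact that the energy of a potential on high level sets detects the polar part of the measure \cite{DMOP}.

\begin{lemma}\label{lem4}
Let $v\in H^2(\R^d_+;\R^{d-1})$ have compact support in $\overline{\R^d_+}$. Let $\nu\in\R^{d-1}$ be a constant unit vector, $\sigma=\pm1$, and $m\ge0$ a measure on $\R^{d-1}$ of finite mass $\bar m$. For a number $r>|\Mp-\sigma\nu\otimes\nu\,m|(\R^{d-1})$ put
\[
\ell=\|v\cdot\nu\|_\infty\sqrt{\bar m}+C_0\|v\|_\infty\sqrt r,
\]
with a suitable absolute constant $C_0$. Then there are fields $Z_s\in H^1(\R^d_+;\R^d)$, supported in any prescribed neighbourhood of $\operatorname{supp}v$, such that, as $s\to0^+$:

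(i) the trace of $(v,0)+\sqrt s\,Z_s$ has the form $(a_s,s\theta\cdot a_s)$;

(ii) $Z_s\rightharpoonup0$ in $H^1$ and $\dv Z_s\to0$ in $L^2$;

(iii) $|Z_s|\le t_s|v|$ on $\{y=0\}$, where $t_s\to0$ in $L^2_{\rm loc}(\R^{d-1})$;

(iv) $\limsup\|\nabla Z_s\|^2\le3\ell^2$ and
\[
\limsup\,2\int W(\nabla Z_s)\le2\ell^2-(1-\gamma)\int\Mp(v,v).
\]
\end{lemma}

\begin{proof}
Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For a finite signed measure $\mu$, define $U^\mu$ by $\hat U^\mu=\langle\xi\rangle^{-1}e^{-\langle\xi\rangle y}\hat\mu$. This is the convolution of $\mu$ with twice the fundamental solution of $1-\Delta$ in $\R^d$. At height $y$, the kernels of $U^\mu$ and of $-\partial_yU^\mu$ are positive and have mass $e^{-y}$. In particular, $U^\mu\in L^1(\R^d_+)$.

Let $F$ be bounded, Lipschitz and nondecreasing, with $F(0)=0$. Testing $(1-\Delta)U^\mu=0$ with $F(U^\mu)$ on $\{y>\epsilon\}$ and letting $\epsilon\to0$, we get
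\begin{equation}\label{trunc}
\int_{\R^d_+}F'(U^\mu)|\nabla U^\mu|^2\le\|F\|_\infty\,|\mu|(\R^{d-1}).
\end{equation}

By (C3) we can write $M=\sigma\nu\otimes\nu\,m+M'+R$, where $M'\in H^{-1/2}$ and $|R|(\R^{d-1})<r$. Define the {\em cut-off functions}
\[
\rho=\exp(-sU^m),\qquad\eta=\prod_{i,l}\bigl(1-s|U^{R_{il}}|\bigr)^+.
\]
We use \eqref{trunc} with $F(t)=1-e^{-2st^+}$, and with the truncation at the levels $\pm1/s$. This gives
\begin{equation}\label{cut}
\|\nabla\rho\|^2\le\tfrac12s\bar m,\qquad
\|\nabla\eta\|^2+s^2\sum_{i,l}\|\eta\nabla U^{R_{il}}\|^2\le Csr.
\end{equation}
Put $t=(2-\rho-\eta)/\sqrt s$ and $U^*=U^m+\sum|U^{R_{il}}|\in L^1$. Then $0\le t\le\sqrt s\,U^*$ and $t^2\le2U^*$, so $t\to0$ in $L^2(\R^d_+)$. By \eqref{cut}, $t$ is bounded in $H^1$. Hence $t\to0$ in $L^3(\R^d_+)$, and its trace tends to zero in $L^2$.

For the horizontal component we take
\[
\Phi=\eta\bigl(v-(1-\rho)(v\cdot\nu)\nu\bigr),
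\]
and call its trace $a_s$. Then $|\Phi|\le\eta|v|$, $|\Phi-v|\le\sqrt s\,t|v|$ and $\Phi\cdot\nu=\eta\rho\,v\cdot\nu$. Moreover,
\[
|\nabla(\Phi-v)|\le|v\cdot\nu||\nabla\rho|+|v||\nabla\eta|+\sqrt s\,t|\nabla v|.
\]
As $\nabla v\in L^6$, we obtain from \eqref{cut} that
\begin{equation}\label{Phi}
\|\nabla(\Phi-v)\|^2\le\tfrac12s\ell^2+{\rm o}(s).
\end{equation}

For the vertical component we take $\Psi=s\Theta\cdot\Phi$, where $\hat\Theta=e^{-\langle\xi\rangle y}\hat\theta$. We have $|\Theta|\le\|\theta\|_\infty$, and a comparison of Fourier symbols shows that
\[
\partial_i\Theta_l=-\partial_yU^{M_{il}},\qquad
\partial_y\Theta_l=\sum_i\partial_iU^{M_{il}}-U^{\theta_l}.
\]
Insert the decomposition of $M$ into $s\sum_l\Phi_l\nabla\Theta_l$. The rank-one part contributes
\[
s\sigma(\Phi\cdot\nu)\bigl(-\nu\,\partial_yU^m,\ \nu\cdot\nabla_xU^m\bigr),
\]
whose length is at most $|v\cdot\nu||\nabla\rho|$. The part $R$ contributes at most $Cs|v|\eta\sum|\nabla U^{R_{il}}|$. The contributions of $M'$ and $U^{\theta_l}$ are ${\rm O}(s)$ in $L^2$, and so is $s\sum_l\Theta_l\nabla\Phi_l$. Therefore $\Psi\in H^1$ and
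\begin{equation}\label{Psi}
\|\nabla\Psi\|^2\le\tfrac12s\ell^2+{\rm o}(s).
\end{equation}
Since $\Theta(\cdot,y)\to\theta$ in $L^2$ as $y\to0$, the trace of $\Psi$ is $s\theta\cdot a_s$. In particular, $\theta\cdot a_s\in H^{1/2}$.

Consider the boundary data $(a,b)=s^{-1/2}(a_s-v,\,s\theta\cdot a_s)$. They are bounded pointwise by $t_s|v|$, where $t_s=t+\sqrt s\|\theta\|_\infty$, so they tend to zero in $L^2$. By \eqref{Phi}, \eqref{Psi} and Lemma~\ref{lem3},
\[
[a]^2+[b]^2\le\ell^2+{\rm o}(1),\qquad N(a,b)\to\int\Mp(v,v).
\]
Extend them by Lemma~\ref{lem2}(ii). Multiply the extension by a fixed smooth function with values in $[0,1]$, equal to $1$ on $\operatorname{supp}v\cap\{y=0\}$ and supported close to this set. The extension tends to zero in $L^2(\{y<1\})$, so the terms containing derivatives of this function vanish in the limit. As $W\ge0$, the product $Z_s$ satisfies (i)--(iv).
\end{proof}

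\subsection{The formula for the one-sided derivatives}\label{sec2.4}

\begin{theorem}\label{theo2}
In the setting of this section, let $h\in W^{1,\infty}(\Gamma)$ have bounded Hessian. Let $\mathcal{L}^1$ and $\kappa$ be given by \eqref{L1} and \eqref{rank}, and put
\[
Q_\pm=(1+\gamma)\kappa^\pm(\Gamma)+(3-\gamma)\kappa^\mp(\Gamma).
\]
Then
\begin{subequations}
\begin{gather}
\lim_{s\to0^\pm}\frac{E(s)-E(0)}{s}=\mathcal{L}^1(u)\pm\tfrac12Q_\pm,\label{main}\\
\lim_{s\to0^\pm}\frac{\langle A(u_s\circ\phi_s-u),u_s\circ\phi_s-u\rangle}{|s|}=Q_\pm.\label{state}
\end{gather}
\end{subequations}
\end{theorem}

\begin{proof}
Replacing $h$ by $-h$ changes the signs of $s$, $\mathcal{L}^1$ and $\kappa$. So it suffices to treat $s>0$.

\smallskip\noindent{\em Step 1: charts.}
An $\varepsilon$-chart is a map $X(x,y)=\Xi(x)-yn(\Xi(x))$ of a small half-ball into $\overline O$, where $\Xi$ parametrizes a piece of $\Gamma$ and $\nabla X$ is within $\varepsilon$ of a constant orthogonal matrix. For every small $\varepsilon>0$ such charts cover $\Gamma$. A field $z$ has the coordinates $Z=(\nabla X)^{-1}z\circ X$. For the trace $(a,b)$ of $Z$, the condition in \eqref{Ts} reads exactly
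\[
b=s\theta\cdot a,\qquad\theta=\nabla(h\circ\Xi).
\]
The density $W$ is invariant under orthogonal conjugation, and derivatives of $\nabla X$ only produce terms of order zero. So, along a sequence $z\rightharpoonup0$ in $H^1$ supported in the chart,
\begin{equation}\label{chart}
\Bigl|\langle Az,z\rangle-2\int W(\nabla Z)\Bigr|\le C\varepsilon\|\nabla Z\|^2+{\rm o}(1).
\end{equation}
Likewise, $\|\nabla Z\|$ and $\|\dv Z\|$ are comparable to $\|\nabla z\|$ and $\|\dv z\|$ up to ${\rm o}(1)$. The surface density is $1+{\rm O}(\varepsilon)$.

To apply Lemmas~\ref{lem3} and~\ref{lem4}, we multiply $h\circ\Xi$ by a smooth cut-off with values in $[0,1]$, equal to $1$ near the support of the trace in question. The polar part of the Hessian is then multiplied by the same cut-off. Below, the constants $C$ do not depend on $\varepsilon$ and $\delta$.

\smallskip\noindent{\em Step 2: upper bound.}
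By \eqref{rank} and Lusin's theorem, there are finitely many disjoint compact sets $K_j\subset\Gamma$ with $m(\Gamma\setminus\bigcup K_j)<\varepsilon$ and with the following properties. They have disjoint neighbourhoods $O_j$ in $\overline O$, each within an $\varepsilon$-chart, on which the coordinates of $u$ oscillate by at most $\varepsilon$. On $K_j$, the sign $\sigma$ is a constant $\sigma_j$, and the covector $(\nabla\Xi)^\top\nu$ is within $C\varepsilon$ of a constant unit vector $\nu_j$.

Choose smooth $0\le\chi_j\le1$, supported in $O_j$ and equal to $1$ near $K_j$. Apply Lemma~\ref{lem4} to the horizontal coordinates $v_j$ of $\chi_ju$, with $\nu_j$, $\sigma_j$ and the restriction of $m$ to $K_j$. The total variation which $r_j$ must exceed is at most $C\varepsilon m(K_j)+Cm(O_j\setminus K_j)$. So we may take $\sum r_j\le C\varepsilon$. Furthermore,
\[
\|v_j\cdot\nu_j\|_\infty^2\,m(K_j)\le|\kappa|(K_j)+C\varepsilon m(K_j).
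\]
The Cauchy--Schwarz inequality gives $\sum\ell_j^2\le|\kappa|(\Gamma)+C\sqrt\varepsilon$. The integrals $\int\Mp(v_j,v_j)$ in the charts add up to $\kappa(\Gamma)+{\rm O}(\varepsilon)$.

Let $z_s'$ be the sum of the resulting fields, transferred to $\Omega$ and supported in the disjoint sets $O_j$. By (iv) and \eqref{chart},
\[
\limsup\,\langle Az_s',z_s'\rangle
\le2|\kappa|(\Gamma)-(1-\gamma)\kappa(\Gamma)+C\sqrt\varepsilon=Q_++C\sqrt\varepsilon.
\]
The remainder $(1-\sum\chi_j)u$ vanishes near $\bigcup K_j$. Split it near $\Gamma$ by a partition of unity subordinate to a finite atlas, both independent of $\varepsilon$. Apply Lemma~\ref{lem4} to each piece, with the zero measure in place of $m$. Cutting off $h$ away from $\bigcup K_j$, we may take $r\le C\varepsilon$. The sum $z_s''$ of these fields satisfies $\limsup\|\nabla z_s''\|^2\le C\varepsilon$.

Thus $z_s=z_s'+z_s''$ is bounded in $V$, and
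\[
u+\sqrt s\,z_s\in T_s,\qquad\|\dv z_s\|\to0,\qquad
\limsup\,\langle Az_s,z_s\rangle\le Q_++C\sqrt\varepsilon.
\]
Also $|z_s|\le t_s|u|$ on $\Gamma$, with $t_s\to0$ in $L^2(\Gamma)$. We have $\|D_sP_s(u+\sqrt s\,z_s)\|={\rm o}(\sqrt s)$. The right inverse of $D_s$ gives $c_s\in V^\circ$, of norm ${\rm o}(\sqrt s)$ in $V$, such that
\[
w=P_s(u+\sqrt s\,z_s)-c_s
\]
satisfies \eqref{adm}. Here $w-u=\sqrt s\,z_s+{\rm o}(\sqrt s)$ in $V$, and $|w-u|\le C(\sqrt s\,t_s+s)|u|$ on $\Gamma$. Lemma~\ref{lem1} gives $\mathcal{R}(w)={\rm o}(s)$. Using $w$ in \eqref{exp} and then letting $\varepsilon\to0$, we find
\begin{equation}\label{upper}
\limsup_{s\to0^+}\frac{E(s)-E(0)}{s}\le\mathcal{L}^1(u)+\tfrac12Q_+.
\end{equation}

\smallskip\noindent{\em Step 3: truncation of the minimizers.}
The fields $u_s\circ\phi_s$ are bounded in $V$, by uniform coercivity and $E(s)\le0$. From \eqref{exp}, \eqref{upper} and $\mathcal{R}\ge0$ it follows that $\|u_s\circ\phi_s-u\|_{H^1}={\rm O}(\sqrt s)$. Now put
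\[
w_s=P_s^{-1}(u_s\circ\phi_s)\in T_s,\qquad z_s=(w_s-u)/\sqrt s.
\]
Then $z_s$ is bounded in $V$ and $\|\dv z_s\|\to0$. We shall prove that
\begin{equation}\label{lower}
L:=\liminf_{s\to0^+}\,\langle Az_s,z_s\rangle\ge Q_+.
\end{equation}
Since $w_s=u_s\circ\phi_s+{\rm O}(s)$ in $V$, the relations \eqref{exp}, \eqref{upper} and \eqref{lower} together imply \eqref{main} and \eqref{state}.

Pass to a sequence that realizes $L$. Lemma~\ref{lem3} requires bounded fields, so we truncate. Let $k=1+\sup_O|u|$ and $\delta\in(0,1)$. On $O$, put
\[
\omega_s=\bigl(1-\delta\log^+(|w_s|/k)\bigr)^+,\qquad
\tilde w_s=\omega_sw_s,\qquad\tilde z_s=(\tilde w_s-u)/\sqrt s.
\]
For fixed $\delta$ the fields $\tilde w_s$ are uniformly bounded, and they satisfy the boundary condition in \eqref{Ts}. The set $G_s=\{|w_s|>k\}\subset O$ has measure at most $\|w_s-u\|_{L^6}^6={\rm O}(s^3)$. By H\"older's inequality, $\|\nabla u\|_{L^2(G_s)}={\rm O}(s)$. The chain rule gives
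\[
|\nabla\tilde z_s-\omega_s\nabla z_s|\le\delta|\nabla z_s|+2s^{-1/2}|\nabla u|\,1_{G_s},
\qquad|\tilde z_s|\le2|z_s|.
\]
So $\tilde z_s$ is bounded in $H^1(O)$ independently of $\delta$, and
\[
\limsup\,2\int_OW(\nabla\tilde z_s)\le L+C\delta,\qquad
\limsup\|\dv\tilde z_s\|\le C\delta.
\]
Along a subsequence, $\tilde z_s\rightharpoonup z_0$ in $H^1(O)$. On $\Gamma$ we have $\tilde z_s\cdot n={\rm O}(\sqrt s)$, so $z_0\cdot n=0$. Put $\bar z_s=\tilde z_s-z_0$. We may assume that, weakly as measures on $\overline O$,
\[
2W(\nabla\bar z_s)\,dx\rightharpoonup\mu,\qquad
\bigl(\varepsilon|\nabla\bar z_s|^2+\varepsilon^{-1}(\dv\bar z_s)^2\bigr)dx\rightharpoonup\mu'.
\]
Subtracting the weak limit does not increase the upper limit of a nonnegative quadratic form. Hence
\begin{equation}\label{mass}
\mu(\overline O)\le L+C\delta,\qquad\mu'(\overline O)\le C(\varepsilon+\delta^2/\varepsilon).
\end{equation}

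\smallskip\noindent{\em Step 4: lower bound.}
Let $\chi$ be smooth and supported in an $\varepsilon$-chart. Let $a_s$, $v$ and $a_0$ be the horizontal coordinates of the traces of $\chi\tilde w_s$, $\chi u$ and $\chi z_0$. The trace of $\chi\bar z_s$ has the coordinates
\[
(a,b)=\bigl(s^{-1/2}(a_s-v)-a_0,\ \sqrt s\,\theta\cdot a_s\bigr),
\]
and it tends to zero weakly in $H^{1/2}$. In particular, $a_s\to v$ in $H^{1/2}$ and $N(a_0,b)\to0$. Lemma~\ref{lem3} shows that
\[
N(a,b)=N(a_s-v,\theta\cdot a_s)+{\rm o}(1)\to\int\chi^2j^{-1}d\kappa,
\]
where $j=1+{\rm O}(\varepsilon)$ is the surface density. Apply Lemma~\ref{lem2}(i) to the coordinates of $\chi\bar z_s$, and use \eqref{chart} and Young's inequality. In the limit,
\[
\int\chi^2\,d\bigl(\mu+C\mu'+C\varepsilon|\kappa|\bigr)\ge c\int\chi^2\,d\kappa
\qquad\text{for }c=1+\gamma\text{ and }c=\gamma-3.
\]
Since $\chi$ is arbitrary, $\mu+C\mu'+C\varepsilon|\kappa|\ge c\kappa$ as measures on each chart, hence on $\Gamma$. Use the first value of $c$ on the positive set of a Hahn decomposition of $\kappa$, and the second on the negative set. With \eqref{mass} we obtain
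\[
Q_+\le L+C(\delta+\varepsilon+\delta^2/\varepsilon).
\]
Taking $\delta=\varepsilon\to0$ proves \eqref{lower} and the theorem.
\end{proof}

We record two consequences. The first characterizes the validity of the Lagrangian formula.

\begin{corollary}\label{cor1}
Under the assumptions of Theorem~\ref{theo2}, the following are equivalent: $E$ is differentiable at $0$; formula \eqref{LF} holds; $\kappa=0$. If $\kappa\ne0$, then the one-sided derivatives differ by $2|\kappa|(\Gamma)$, and $\|u_s\circ\phi_s-u\|_{H^1}$ is of exact order $|s|^{1/2}$.
\end{corollary}

Indeed, $Q_++Q_-=4|\kappa|(\Gamma)$ and $Q_\pm\ge|\kappa|(\Gamma)$. The second consequence gives conditions on $h$ alone.

\begin{corollary}\label{cor2}
Let $h\in W^{1,\infty}(\Gamma)$ have bounded Hessian. If $h\in W^{2,1}(\Gamma)$, or if $h\in C^{1,\alpha}(\Gamma)$ for some $\alpha\in(0,1]$, then \eqref{LF} holds.
\end{corollary}

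\begin{proof}
In the first case $M$ is absolutely continuous, so $\Mp=0$. In the second, let $\theta$ be a partial derivative of $h$ in a chart and let $S$ be a polar Borel set. By (C1), for any $\epsilon>0$ we can cover $S$ by balls of radii $r_i<\epsilon$ with $\sum r_i^{d-2+\alpha}<\epsilon$. The $i$-th ball meets the level set $\{\theta=t\}$ only for $t$ in an interval of length $Cr_i^\alpha$. Integration in $t$ and Fatou's lemma give $\mathcal{H}^{d-2}(S\cap\{\theta=t\})=0$ for almost every $t$. By the coarea formula for the continuous $BV$ function $\theta$, we get $|D\theta|(S)=0$. Again $\Mp=0$.
\end{proof}

\section{Examples of non-differentiability: corners and Cantor sets}\label{sec3}

Let $h$ be continuous, and of class $C^2$ up to the boundary on each cell of a finite smooth triangulation of $\Gamma$. Let $\Sigma$ be the set of nodes if $d=2$, and the union of the edges if $d=3$. Denote by $\nu$ a unit vector tangent to $\Gamma$ and normal to $\Sigma$, and by $[\![\partial_\nu h]\!]$ the jump of the slope in the direction $\nu$. By (C1),
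\begin{equation}\label{edges}
\kappa=[\![\partial_\nu h]\!]\,(u\cdot\nu)^2\,\mathcal{H}^{d-2}|_\Sigma.
\end{equation}
So the energy has a kink as soon as the fluid slips across a crease of $h$. For $s>0$, convex creases of the domain have the weight $(1+\gamma)/2$, and re-entrant ones have the weight $(3-\gamma)/2$.

For an explicit case, take the annulus $\Omega=\{1/2<|x|<1\}\subset\R^2$ with polar coordinates $(r,\vartheta)$. Let $\Gamma$ be the outer circle, and divide the inner one into two arcs $\Gamma^D$ and $\Gamma^N$. Choose $U\in C_c^\infty(1/2,\infty)$ with $U(1)=1$ and $U'(1)=\gamma-g$. Consider the {\em rotating flow}
\begin{equation}\label{rot}
u=U(r)e_\vartheta,\qquad f=-\Delta u.
\end{equation}
With $p=0$, its traction on $\Gamma$ is $(U'(1)-\gamma)e_\vartheta=-ge_\vartheta$. So \eqref{opt} holds with $\lambda=0$ and $\tau=ge_\vartheta$, and $u$ is the minimizer by convexity.

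We also need {\em Cantor measures}. Start from a closed interval in $(0,\pi)$ of length $l_0<1$. At step $k$, keep the two end subintervals of length $l_k\le l_{k-1}/3$ of each interval. Let $\mu$ give the mass $2^{-k}$ to each interval of step $k$.

\begin{theorem}\label{theo3}
For the flow \eqref{rot}, with any $g\ge0$ and $\gamma\in[0,1]$, the following holds.

(i) If $h(\vartheta)=|\vartheta|-\pi/2$ for $|\vartheta|\le\pi$, then
\[
E(s)=E(0)+4|s|+{\rm o}(s).
\]

(ii) Let $h\in C^1(\Gamma)$ be the periodic function of zero mean with $h''=\mu-\mu(\cdot-\pi)$. Then
\[
E(s)-E(0)=\begin{cases}
2|s|+{\rm o}(s)&\text{if }\sum_k2^{-k}\log(1/l_k)=\infty,\\
{\rm o}(s)&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By rotational symmetry, $\mathcal{L}^1(u)$ is a linear combination of $\int h\,d\vartheta$ and $\int h'\,d\vartheta$. Hence it vanishes in both cases. Since $|u|=1$ on $\Gamma$, the measure $\kappa$ is the polar part of $h''$.

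In (i), $\kappa=2\delta_0-2\delta_\pi$ and $Q_\pm=8$. In (ii), $h'$ is continuous because $\mu$ has no atoms. If the series diverges, the Cantor set is polar \cite[Section~5.3]{AH}, so $\kappa=h''$ and $Q_\pm=4$. If it converges, the logarithmic energy of $\mu$ is at most $\sum_k2^{-k}\log(3/l_k)<\infty$. Then $\mu\in H^{-1/2}$, so $\mu$ vanishes on polar sets and $\kappa=0$. Theorem~\ref{theo2} gives the assertions.
\end{proof}

Thus $C^{1,\alpha}$ cannot be replaced by $C^1$ in Corollary~\ref{cor2}.

\begin{remark}\label{rem1}
For $g=\gamma=0$, the objective \eqref{energy} is the one in \cite[Section~3]{KO}. Take $H=L^2(\Omega)\times L^2(\Gamma)$ and $Bw=(\dv w,w\cdot n)$, with the equality constraint $Bw=0$. Along the flow of \eqref{vel}, the spaces and the dual cones are mapped bijectively, and $A$, $B$, $f$ have the expansions required in \cite[Theorem~2.2 and Corollary~2.2]{KO}. Only the surjectivity assumptions fail. The range of $B$ is still dense, because $\dv V^\circ=L^2(\Omega)$ and normal traces are dense in $L^2(\Gamma)$. In Theorem~\ref{theo3}(i) the unperturbed solution is smooth and its unique multiplier is zero, yet the energy is not differentiable. So surjectivity cannot be replaced by these properties.
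\end{remark}

The kink can also dominate the Lagrangian term when the wall is not stationary.

\begin{corollary}\label{cor3}
In the setting of Section~\ref{sec2}, let $d=2$ and $u(x_0)\ne0$ at some $x_0\in\Gamma$. There is an arc $I$ around $x_0$ such that, for every nonzero continuous $h$ supported in $I$ and piecewise linear in arc length, $E(s)>E(0)$ for all sufficiently small $s\ne0$.
\end{corollary}

\begin{proof}
The integrals in \eqref{L1} extend only over $I$ and the part of the collar along $I$. Also $\|\Lambda\|_{W^{1,\infty}}\le C|h''|(\Gamma)$. Hence $|\mathcal{L}^1(u)|\le c_I|h''|(\Gamma)$, where $c_I\to0$ as $I$ shrinks to $x_0$. By \eqref{edges}, $Q_\pm\ge\inf_I|u|^2\,|h''|(\Gamma)$. For a short arc, \eqref{main} makes the right derivative positive and the left derivative negative.
\end{proof}

\section{Conclusion}\label{sec4}

For normal Lipschitz displacements of bounded Hessian of a smooth wall, the Lagrangian shape derivative extends to threshold slip precisely when $\Mp(u,u)=0$. Otherwise it underestimates the change of the energy on both sides of $s=0$, by the amounts given in Theorem~\ref{theo2}. This matters when shapes are updated by piecewise polynomial displacements. By Corollary~\ref{cor3}, a direction of descent for $\mathcal{L}^1$ can then be a direction of ascent for the exact energy.

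We have not treated displacements whose Hessian is not a measure, velocities with a rough tangential component, or reference walls which already have corners.

\end{document}
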